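\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dell}{\mc{D}^r_{\mathsf{ell}}}

\title{Snapshots versus Orbits in Learning KKL Observers:\\
A Generic Separation for Area-Preserving Maps\\ with an Elliptic Periodic Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kazantzis--Kravaris/Luenberger (KKL) observer can be learned from recorded orbits or from \emph{snapshots}, that is, independent one-step transitions. We compare the two kinds of data for area-preserving diffeomorphisms of a closed surface. The observer is a deep KKL filter of any fixed order and of memory $\tau$. The sensor is smooth, nowhere locally constant, and subject to Gaussian noise of any fixed positive variance. Training data are exact and start from uniformly sampled points, and the error is measured against the best decoder of the same filter.
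Polynomially many orbits of length $O(\tau\log\tau)$ give any inverse-polynomial accuracy for every system. Polynomially many snapshots do so for $C^2$ Anosov systems. Our main theorem shows that an elliptic periodic point generically has the opposite effect. Take any learner that uses at most $\exp(\tau^\gamma)$ snapshots, or that many orbits of length $O(\tau)$, and any rate of convergence in $\tau$, however slow. Then the learner misses this rate on a $C^r$-generic system with an elliptic periodic point. Here $\gamma>0$ depends only on $r<\infty$. Likewise, every snapshot estimator of the Koopman spectral measure has, on a generic such system, an error above a negative power of $\log n$ for infinitely many sample sizes $n$.
\end{abstract}

\section{Introduction}
When a model is unavailable, a state observer has to be synthesized from data, and one must decide which data to record. Long orbits show directly how the present state is related to the past outputs. One-step transitions are easier to obtain and, in the limit, determine the whole model. This paper asks whether they can replace orbits at a reasonable cost.

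\paragraph{KKL observers and their datasets}
A KKL observer passes the output through a stable linear filter and applies a static decoder to the filter state \cite{KK,AP,BABS}. For measure-preserving systems, Tang \cite{Tang} expressed the filter state through the Koopman operator and proposed learning algorithms for many orbits, a single orbit, and snapshots; see also \cite{Tang2}. The error bounds stated for many orbits and for snapshots have the same form \cite[Theorems 3 and 5]{Tang}. They concern noiseless outputs and a fixed filter pole $\beta$, and they do not quantify how the required data grow with the memory $\tau=1/(1-\beta)$. This growth matters, since a filter needs a long memory to average out noise or to follow a slow motion.

The sensitivity of individual orbits does not settle the question. A decoder depends only on the \emph{statistics} of orbits, and these are stable for the most chaotic systems \cite{Kifer}. The statistical accuracy of learned models is studied in \cite{PYC}.

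\paragraph{Measure-preserving systems and limits of learning}
Koopman spectral measures can be approximated from orbits \cite{KPM} and from snapshots \cite{CT}, and their sensitivity to errors in correlations is analyzed in \cite{SHJK}. The closest lower bounds known to us are those of Colbrook, Mezi\'c and Stepanenko \cite{CMS}. They use adversarial systems to show that no algorithm converges to the Koopman spectrum on certain classes, and they prove convergence for measure-preserving maps with a known modulus of continuity. Worst-case lower bounds for one-step data are also known in offline reinforcement learning \cite{WFK,FKSX}. We seek a quantitative obstruction that holds for \emph{typical} smooth systems with only two states.

Area-preserving surface diffeomorphisms contain two basic open classes: the Anosov maps, and the maps with an elliptic periodic point. Their union is $C^1$-dense \cite{Newhouse}. The second class includes the standard map for small positive parameters and for an open dense set of large ones \cite{Duarte}. We show that snapshots behave in opposite ways on the two classes.

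\paragraph{Contributions and organization}
We consider a closed surface, a smooth sensor that is nowhere locally constant, Gaussian measurement noise, and a deep KKL filter of fixed order $m$. The data are $n$ exact orbits of length $\ell$ with independent uniform initial points. The error is the mean-squared error in excess of that of the best decoder of the same filter.
\begin{enumerate}
\item For every area-preserving system, orbits give an error $O(\tau^{m/4}n^{-1/2}+\tau^{1/2}e^{-\ell/(2\tau)})$ (Theorem \ref{thm:orbits}). For $C^2$ Anosov systems, snapshots give $O(\tau^2n^{-1/5})$ (Theorem \ref{thm:anosov}).
\item The main result is Theorem \ref{thm:main}. Let $1\le r<\infty$ and $\gamma=1/(2(r+3)^2)$. For any learner with $n\le\exp(\tau^\gamma)$ and $\ell=O(\tau)$, and any positive sequence $\epsilon_\tau\to0$, the error exceeds $\epsilon_\tau$ infinitely often on a $C^r$-generic system with an elliptic periodic point. The same holds for $r=\infty$ if $n\le\exp(\tau^{o(1)})$. By Theorem \ref{thm:orbits}, the restriction on $\ell$ is optimal up to a logarithmic factor.
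\item For any snapshot estimator of the Koopman spectral measure of the sensor, the expected Wasserstein error exceeds $(\log n)^{-1/\gamma}$ infinitely often on a $C^r$-generic system with an elliptic periodic point (Theorem \ref{thm:spectral}).
\end{enumerate}

The lower bounds rest on a Loschmidt echo \cite{Peres}: a chaotic map is applied, a tiny displacement is inserted, and the chaotic map is undone. We build an exact echo into a $C^r$-small area-preserving perturbation, with a running time \emph{polynomial} in the number of chaotic steps. The idea of realizing products of shears by iterating small perturbations comes from \cite{GTS,BT} and from the ``plugins'' of \cite{BGH}. We need a version that is at once exact, conservative and quantitative, and we prove it below. The displacement is then split into two random shares, so that Le Cam's method \cite{Tsybakov} applies even to noiseless data.

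Section \ref{sec:prelim} fixes the setting. Section \ref{sec:echo} constructs the systems that short orbits cannot distinguish. Section \ref{sec:learning} proves the four theorems, and Section \ref{sec:conclusions} concludes.

\paragraph{Notation}
The Euclidean norm is $|\cdot|$, the $L^1(\R^m)$ norm is $\|\cdot\|_1$, and expectation is $\Ex$. The constants $c,C>0$ may change from line to line. A property is \emph{generic} in an open set if it holds on a residual subset. A Hamiltonian $H(\theta,p)$ generates the flow $\dot\theta=\partial_pH$, $\dot p=-\partial_\theta H$.

\section{Preliminaries}\label{sec:prelim}
Let $\X\subset\R^d$ be a smoothly embedded, closed, connected surface with a smooth area form $\mu$ of mass one. For $1\le r\le\infty$, let $\mc D^r$ be the Polish group of $C^r$ diffeomorphisms preserving $\mu$. We consider
\[
x_{t+1}=f(x_t),\qquad y_t=h(x_t)+\sigma\eta_t,\qquad t\in\Z,
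\]
where $f\in\mc D^r$ is unknown, $x_0\sim\mu$, and the $\eta_t$ are standard Gaussian variables, independent of each other and of $x_0$. The following assumption is in force throughout.
\begin{assumption}
The sensor $h\in C^\infty(\X)$ is not constant on any nonempty open set, and $\sigma>0$. The objects $\X,\mu,h,\sigma$ and the observer order $m\ge1$ are fixed and known.
\end{assumption}

\subsection{KKL observer}
For an integer $\tau\ge2$, put $\beta=1-1/\tau$. The deep KKL filter of \cite{Tang} is $z_{t+1}=Az_t+by_t$. Here $A\in\R^{m\times m}$ has $\beta$ on the diagonal, $1-\beta$ on the subdiagonal and zeros elsewhere, and $b=(1-\beta,0,\dots,0)^\top$. With $w_k=A^kb$, the steady state at $x=x_t$ is
\[
z=\zeta_f(x)+\text{noise},\qquad \zeta_f(x)=\sum_{k\ge0}w_k\,h(f^{-k-1}(x)).
\]
The noise is independent of $x$ and has a centered Gaussian density $\mathsf n_\tau$ with covariance $\Sigma_\tau=\sigma^2\sum_kw_kw_k^\top$. We denote the components of $z$ by $z^{0},\dots,z^{m-1}$.

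\begin{lemma}\label{lem:filter}
Uniformly in $\tau$,
\[
|w_k|\le C\tau^{-1}e^{-k/(2\tau)},\qquad |w_{k+1}-w_k|\le C\tau^{-2}e^{-k/(2\tau)},
\]
and the eigenvalues of $\Sigma_\tau$ lie in $[c/\tau,C/\tau]$. Consequently, $\|\mathsf n_\tau(\cdot-z)-\mathsf n_\tau(\cdot-z')\|_1\le C\sqrt\tau\,|z-z'|$.
\end{lemma}
\begin{proof}
The $i$-th component of $w_k$ is $\binom ki\beta^{k-i}\tau^{-i-1}$, which gives the first bound. The second follows since $A$ differs from the identity by at most $2/\tau$ in norm. By Riemann sums, $\tau\Sigma_\tau/\sigma^2$ tends to the Gram matrix of the linearly independent functions $e^{-t}t^i/i!$ on $(0,\infty)$. Each $\Sigma_\tau$ is positive definite since $(A,b)$ is controllable.
\end{proof}

A \emph{decoder} is a Borel map $\psi$ from $\R^m$ to the convex hull of $\X$. The restriction on the range is harmless, since projection onto this hull does not increase the error. The best decoder is $\psi^*(z)=\Ex[x\mid z]$, and the \emph{excess error} of $\psi$ is
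\[
\mc E_\tau(\psi;f)=\Ex|\psi(z)-x|^2-\Ex|\psi^*(z)-x|^2=\Ex|\psi(z)-\psi^*(z)|^2 .
\]

\subsection{Datasets and learners}
\begin{definition}
An \emph{$(n,\ell)$-dataset} consists of the exact orbits $(x^{(i)},f(x^{(i)}),\dots,f^\ell(x^{(i)}))$ of $n$ independent points $x^{(i)}\sim\mu$. \emph{Snapshots} are the case $\ell=1$. A \emph{learner} specifies, for each $\tau$, a size $(n_\tau,\ell_\tau)$ and a rule that assigns a decoder $\hat\psi$ to each dataset of that size. The rule may be randomized, and $\hat\psi(z)$ is jointly Borel in the data, the random seed and $z$. The error of the learner is $\mathsf{err}_\tau(f)=\Ex\,\mc E_\tau(\hat\psi;f)$.
\end{definition}
Since $\mu$ is invariant, forward and backward snapshots are equivalent. No limit is placed on computation. The function $\mathsf{err}_\tau$ is Borel on $\mc D^r$. Indeed, the learner's mean-squared error is an integral of a Borel function against a fixed measure, and the optimal one is an infimum, over continuous decoders, of continuous functions of $f$.

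\subsection{Elliptic points and periodic spots}
A point of period $q$ is \emph{elliptic} if $\mathrm Df^q$ has non-real eigenvalues there. The maps with such a point form an open set $\Dell\subset\mc D^r$. A \emph{periodic spot} of period $q$ is an open disc $\mathbb O$ on which $f^q=\mathrm{id}$ and whose images $f^j(\mathbb O)$, $0\le j<q$, are disjoint. We use the following known result.

\begin{proposition}[\cite{GT,GTS}]\label{prop:spot}
An area-preserving $C^\infty$ surface diffeomorphism with an elliptic periodic point is a $C^\infty$-limit of area-preserving $C^\infty$ diffeomorphisms that have a periodic spot.
\end{proposition}
Since $\mc D^\infty$ is dense in $\mc D^r$ \cite{Zehnder}, every nonempty open subset of $\Dell$ contains a $C^\infty$ map with a periodic spot.

\section{Existence of Indistinguishable Measure-Preserving Systems}\label{sec:echo}
We build a slow circulation of period $P$ around an annulus, with a hidden bit $\alpha\in\{0,1\}$. If $\alpha=1$, orbits change their radial position by a macroscopic amount along one arc, and recover it afterwards. If $\alpha=0$, they keep their position on that arc. Short orbits will not reveal $\alpha$.

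Fix $1\le r<\infty$. For a large integer $P$, put
\begin{equation}\label{eq:scales}
s=r+1,\qquad L=\lfloor P^{1/(2s(s+3))}\rfloor,\qquad N=\lfloor 2^{L/(s+4)}\rfloor .
\end{equation}
In this section, $O(\cdot)$ and $o(\cdot)$ refer to $P\to\infty$.

\subsection{An echo made of shears}
On the plane with coordinates $(u,I)$, a \emph{horizontal shear} is a map $(u,I)\mapsto(u+G'(I),I)$ with $G$ smooth and supported in $(-8,8)$. A \emph{vertical shear} is a map $(u,I)\mapsto(u,I-G'(u))$ with $G$ smooth and $1$-periodic. We call $G$ the generator. Both kinds of shear commute with $u\mapsto u+1$ and preserve area.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[-7,7]$ and supported in $(-8,8)$. Let $\varrho$ be smooth, odd and $1$-periodic, with $|\varrho|\le1$, $\|\varrho\|_{C^s}=O(L^{2s})$, and $\varrho(u)=u$ for $|u|\le\frac12-L^{-2}$. Let $B$ be the vertical shear $I\mapsto I+L^{-2}\varrho(u)$ followed by the horizontal shear generated by $L^2I^2\chi(I)/2$. Define
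\[
V(u,I)=(u,I+\sin2\pi u),\qquad W=B^L\circ V .
\]
Thus $W$ is a product of $2L+1$ shears, whose generators have $C^s$ norm $O(L^{2s})$.

Let $M=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The upper left entry of $M^{-L}$ is the Fibonacci number of index $2L-1$, which is at least $2^{L-1}$. Hence there is $\varepsilon\in(0,2^{-L}]$ such that $M^{-L}(\varepsilon,0)^\top$ has first component $\frac12$.

Let $\varphi$ be the convolution of $\max(1-|\cdot|,0)$ with an even mollifier supported in $[-1,1]$. It is smooth, is supported in $[-2,2]$, and satisfies $\sum_{j\in\Z}j\varphi(t-j)=t$. Let $Y_*$ be the horizontal shear generated by
\[
G_*(I)=\frac\varepsilon N\sum_{|j|\le3N}j\,\varphi(NI-j).
\]
It is the translation by $(\varepsilon,0)$ for $|I|<3-2/N$ and the identity for $|I|>3+2/N$. The \emph{echo map} is $E=W^{-1}\circ Y_*\circ W$.

\begin{lemma}\label{lem:echo}
For large $P$, the map $E$ preserves $\R\times[-5,5]$. Its second component converges in measure on $(\R/\Z)\times[-5,5]$ to
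\[
\hat I(u,I)=\begin{cases}I+2\sin2\pi u,&|I+\sin2\pi u|<3,\\ I,&\text{otherwise.}\end{cases}
\]
Moreover, $\hat I$ is the second component of an area-preserving involution of this cylinder.
\end{lemma}
\begin{proof}
The maps $B^k$ with $|k|\le L$ change $I$ by at most $1/L$. So $E$ fixes every point with $|I+\sin2\pi u|>3+2/L$, which proves the first claim.

Let $a=(u,I)$ satisfy $|I+\sin2\pi u|<3-2/L$. The images of $V(a)$ and $V(E(a))$ under $B^L$ then differ by $(\varepsilon,0)$, and both $B$-orbits stay in $\{|I|\le4\}$. On this strip, in the coordinates $(u,L^2I)$, the map $B$ agrees with $M$ modulo $\Z^2$ unless $u$ is within $L^{-2}$ of $\frac12+\Z$. All our maps preserve area. Hence the points $a$ for which one of the two orbits meets this exceptional set have area $O(L\cdot L^{-2})$.

For every other $a$, the $u$-coordinates of $V(E(a))$ and $V(a)$ differ by $\frac12$ modulo $1$, and their $I$-coordinates differ by at most $2/L$. Thus $E$ converges in measure to $V^{-1}\circ Y_\infty\circ V$, where $Y_\infty$ is the half turn on $\{|I|<3\}$ and the identity elsewhere. This is the required involution.
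\end{proof}

We now split $Y_*$ into shares. A \emph{secret} $\xi$ consists of a bit $\alpha$ and integers $a_j,a_j'\in\{1,\dots,N^3\}$ for $|j|\le3N$. Put
\begin{equation}\label{eq:shares}
c_{1j}=a_j+\alpha j,\qquad c_{2j}=-a_j,\qquad c_{3j}=a_j'-\alpha j,\qquad c_{4j}=-a_j' .
\end{equation}
For $i=1,\dots,4$, let $Y_i$ be the horizontal shear generated by $G_i(I)=\frac\varepsilon N\sum_jc_{ij}\varphi(NI-j)$. By \eqref{eq:scales},
\begin{equation}\label{eq:smallG}
\|G_i\|_{C^s}=O(\varepsilon N^{s+2})=O(N^{-2}).
\end{equation}
Also, $Y_2\circ Y_1=Y_*^\alpha$ and $Y_4\circ Y_3=Y_*^{-\alpha}$. Consider the following eight blocks, applied from left to right:
\begin{equation}\label{eq:word}
W,\quad Y_1,\quad Y_2,\quad W^{-1},\quad W,\quad Y_3,\quad Y_4,\quad W^{-1}.
\end{equation}
The first four compose to $E^\alpha$, and all eight compose to the identity. We write $\xi=0$ for the reference case in which $\alpha$ and all $c_{ij}$ vanish.

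\subsection{Realization near the identity}
Let $\A=(\R/\Z)\times[-10,10]$, with coordinates $(\theta,p)$. Fix $\theta_0\in(0,\frac1{10})$, and put $\Theta=[0,\theta_0]$ and $\Theta'=[0.4\theta_0,0.5\theta_0]$. For continuous maps $g_1,g_2$ from $\A$ to a Euclidean space, define
\[
\Delta(g_1,g_2)=\frac12\int_{\Theta'}\int_0^1\int_{-5}^5\big(g_1(\theta,\hat I)-g_1(\theta,I)\big)\cdot\big(g_2(\theta,\hat I)-g_2(\theta,I)\big)\dd I\dd u\dd\theta .
\]

\begin{proposition}\label{prop:realize}
For large $P$, there are a number $\omega=(1+o(1))/P$, an increasing function $\theta(u)=u/P+o(1)$ with $\theta(u+P)=\theta(u)+1$, and a set $\mathbb K\subset\A$, all independent of $\xi$. For each $\xi$, there are an area-preserving $C^\infty$ diffeomorphism $F_\xi$ of $\A$ and a map $\Phi_\xi:(\R/P\Z)\times[-5,5]\to\mathbb K$. These objects have the following properties, uniformly in $\xi$.
\begin{enumerate}[label=(\alph*)]
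\item $F_\xi$ is the identity near $\partial\A$, and $F_\xi\to\mathrm{id}$ in $C^r$.
\item $F_\xi(\Phi_\xi(u,I))=\Phi_\xi(u+1,I)$, and $\Phi_\xi$ sends $\omega\dd u\dd I$ to the area measure on $\mathbb K$. The set $\mathbb K$ is $F_\xi$-invariant, and $F_\xi=F_0$ outside it.
\item If $\theta(u)\notin\Theta$, then $\Phi_\xi(u,I)=(\theta(u),I)$. Otherwise, the first component of $\Phi_\xi(u,I)$ lies in $\Theta$ and equals $\theta(u')$ with $|u'-u|=O(L^3)$.
\item For fixed continuous $g_1,g_2$,
\[
\omega\int_0^P\int_{-5}^5\big[g_1(\Phi_\xi(u,I))-g_1(\Phi_0(u,I))\big]\cdot g_2(u/P,I)\dd I\dd u=-\alpha\,\Delta(g_1,g_2)+o(1).
\]
\item $F_\xi=U_\xi\circ F_0$, where $U_\xi$ is supported in four disjoint compact boxes $\mathbb B_1,\dots,\mathbb B_4$, independent of $\xi$, and preserves each of them. Its value at $(\theta,p)\in\mathbb B_i$ depends on $\xi$ only through the $c_{ij}$ with $|j-Np|\le3$. An $F_\xi$-orbit needs at least $c_0P$ steps to pass from one box to another, where $c_0>0$ depends only on $\theta_0$.
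\end{enumerate}
\end{proposition}

\begin{proof}
The idea is to use a channel that is alternately wide and slow, and narrow and fast. Horizontal shears are $C^r$-small in the wide parts, and vertical shears are $C^r$-small in the narrow parts.

\emph{Step 1: the channel.} Give each shear in \eqref{eq:word} its own arc of length $L^{-2}$. The arcs of the $k$-th block are consecutive, in the order of application, and start at $k\theta_0/10$. Their total length is $O(1/L)$. On each arc of a vertical shear, place a rescaled copy of a fixed bump function with values in $[0,1]$, equal to $1$ on the middle half of the arc. Define the speed
\[
v(\theta)=\omega+L^{-(2s+1)}\cdot(\text{sum of these bumps}),
\]
with $\omega>0$ determined by $\int_0^1\dd\theta/v=P$. Since $v=\omega$ outside a set of length $O(1/L)$, we have $\omega P\to1$. Introduce the coordinates
\[
u=\int_0^\theta\frac{\dd\theta'}{v(\theta')},\qquad I=\frac{v(\theta)\,p}{\omega},\qquad\text{so that}\quad \mathrm d\theta\wedge\mathrm dp=\omega\,\mathrm du\wedge\mathrm dI .
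\]
The inverse $\theta(u)$ of the first coordinate satisfies $\theta(u)=u/P+o(1)$.

Let $\chi_0$ be a fixed cutoff, equal to $1$ on $[-9,9]$ and supported in $(-10,10)$. Let $S$ be the time-one map of $\chi_0(p)v(\theta)p$. This Hamiltonian has $C^s$ norm $O(1/L)$, so $S\to\mathrm{id}$ in $C^r$. On $\{|I|\le9\}$ it equals $\omega I$, and there $S(u,I)=(u+1,I)$.

\emph{Step 2: one shear.} Consider a shear $Y$ of the word, with generator $G$. On the middle half of its arc, $v$ is constant, so $(u,I)$ are affine functions of $(\theta,p)$. Extend these functions to the whole plane, and let $\bar S(u,I)=(u+1,I)$ on this plane. Put
\[
H=\omega G(I)\ \text{ if $Y$ is horizontal},\qquad H=\omega G(u)\chi(p)\ \text{ if $Y$ is vertical}.
\]
In the first case $p=I$, and in the second case $p=o(1)I$. In both cases $H\circ\bar S=H$, and the time-one map of $H$ equals $Y$ on $\{|I|\le7\}$.

Let $\kappa(\theta)$ be a smooth step that rises from $0$ to $1$ within the middle quarter of the arc, with $\|\kappa\|_{C^s}=O(L^{2s})$. Let $Q$ be the time-one map of $\kappa H$, and define
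\[
U=Q\circ\bar S\circ Q^{-1}\circ\bar S^{-1}.
\]
In the vertical case, each $\theta$-derivative of $G(u)$ costs a factor $1/v\le L^{2s+1}$. Therefore, in the coordinates $(\theta,p)$ and in both cases,
\[
\|\kappa H\|_{C^s}=O\big(\omega L^{4s+s(2s+1)}\big)=O(L^{-s})
\]
by \eqref{eq:scales}. As $\bar S$ is a translation, $U\to\mathrm{id}$ in $C^r$, uniformly over all the shears.

The maps $Q^{\pm1}$ and $\bar S^{\pm1}$ move $\theta$ by $o(L^{-2})$. Before the step, $Q$ is the identity. From a distance $o(L^{-2})$ beyond the step, $Q$ is the time-one map of $H$, which commutes with $\bar S$. Hence $U$ is supported over the interior of the middle half of the arc, in $\{|p|<8\}$. We may thus regard $U$ as a diffeomorphism of $\A$. On this region $S=\bar S$, so
\[
U\circ S=Q\circ\bar S\circ Q^{-1}.
\]
Suppose that an orbit of $U\circ S$ approaches the step at $(u,I)$, with $|I|\le7$. It is at $Q(u+k,I)$ after $k$ iterations. It therefore leaves the step along the points $Y(u+k,I)$, so that it has undergone exactly the shear $Y$.

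\emph{Step 3: the whole word.} Let $F_\xi$ be $S$ followed by the product of all the maps $U$. Their supports are disjoint, so (a) holds.

Start from $u\in[0,1)$ and $|I|\le5$. Every partial product of the shears in \eqref{eq:word} keeps $|I|\le6+1/L$, because the $Y_i$ preserve $I$ and $E$ preserves $\{|I|\le5\}$. By Step 2, the orbit undergoes these shears one after another. Their product is the identity, so the orbit first returns to $[0,1)\times[-5,5]$ after $P$ iterations, and at its starting point. Define $\Phi_\xi(u+k,I)$ as the $k$-th point of this orbit. Then $\Phi_\xi$ is injective, satisfies the conjugacy relation in (b), and sends $\omega\dd u\dd I$ to the area measure on its image. The word has $O(L)$ shears, each of which moves $u$ by $O(L^2)$, and all arcs lie in $[0.1\theta_0,0.9\theta_0]$. This proves (c).

Let $U_\xi$ be the product of the four maps $U$ that belong to $Y_1,\dots,Y_4$. Let $\mathbb B_i$ be the closed arc of $Y_i$ times $[-3.5,3.5]$, and let $\mathbb K$ be the image of $\Phi_0$. The set $\mathbb K$ is $F_0$-invariant. It contains the boxes, because $W(\R\times[-5,5])\supset\R\times[-3.5,3.5]$. Hence it is invariant under $F_\xi=U_\xi\circ F_0$, and $F_\xi=F_0$ outside it. The image of $\Phi_\xi$ lies in $\mathbb K$ and has the same area as $\mathbb K$. This proves (b).

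For (d), discard the values of $u/P$ within $o(1)$ of the eight points $k\theta_0/10$. The first components of $\Phi_\xi$ and $\Phi_0$ are both $u/P+o(1)$. If $u/P\notin\Theta'$, their second components are equal, since $W\circ E^\alpha=Y_*^\alpha\circ W$ and horizontal shears preserve $I$. If $u/P\in\Theta'$, they are the second components of $E^\alpha(u,I)$ and $(u,I)$, which are $1$-periodic in $u$. By Lemma \ref{lem:echo}, the integral in (d) equals
\[
\alpha\int_{\Theta'}\int_0^1\int_{-5}^5\big(g_1(\theta,\hat I)-g_1(\theta,I)\big)\cdot g_2(\theta,I)\dd I\dd u\dd\theta+o(1).
\]
Symmetrizing with the involution of Lemma \ref{lem:echo} gives (d).

Finally, by \eqref{eq:smallG}, the flow of $\omega\kappa(\theta)G_i(p)$ moves $p$ by $o(1/N)$ in unit time. So the value of $U_\xi$ at $(\theta,p)\in\mathbb B_i$ depends only on $G_i$ restricted to $[p-1/N,p+1/N]$. Each box is flanked on both sides by an arc of length $\theta_0/20$ on which $F_\xi$ moves $\theta$ by $O(\omega)$, and every step of $F_\xi$ has size $o(1)$. This proves (e).
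\end{proof}

\subsection{Short orbits do not reveal the hidden bit}
Let $f_*\in\mc D^\infty$ have a periodic spot $\mathbb O$ of period $q$. Fix a smooth embedding of $\A$ into $\mathbb O$ under which $\mu=c_\A\dd\theta\dd p$ for a constant $c_\A>0$. Extend $F_\xi$ by the identity, and put
\begin{equation}\label{eq:family}
f_\xi=F_\xi\circ f_* .
\end{equation}
Then $f_\xi\to f_*$ in $C^r$. On $\A$, we have $f_\xi^j=f_*^j$ for $0\le j<q$, and $f_\xi^q=F_\xi$. Outside the invariant set $\bigcup_jf_*^j(\mathbb K)$, all the $f_\xi$ coincide with $f_0$.

\begin{lemma}\label{lem:hide}
Suppose that $\log n=o(L)$ and $\ell\le c_0qP/2$. For each large $P$, the following holds for all $g\in\mc D^r$ close enough to the identity. Any test that guesses $\alpha$ from an $(n,\ell)$-dataset of $g\circ f_\xi$ fails with probability at least $1/4$ for some secret $\xi$.
\end{lemma}
\begin{proof}
Draw all $a_j,a_j'$ independently and uniformly. It suffices to show that the laws of the dataset for $\alpha=0$ and $\alpha=1$ have total variation distance at most $1/2$.

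Given the initial points, generate the orbits step by step. Evaluating $g\circ U_\xi\circ f_0$ at $x$ requires no knowledge of $\xi$ unless $f_0(x)=(\theta,p)\in\mathbb B_i$. In that case we reveal the $c_{ij}$ with $|j-Np|\le3$. The list of revealed indices and values is the \emph{transcript}. It determines the dataset. A possible transcript occurs exactly when the coefficients take the listed values at the listed indices.

Call a transcript \emph{good} if no $j$ is listed for two different boxes and every listed value has modulus in $(3N,N^3-3N]$. Consider a good transcript with $k$ distinct entries that is possible for $\alpha=0$. By \eqref{eq:shares}, it has probability $N^{-3k}$ for both values of $\alpha$. So the total variation distance is at most the probability, for $\alpha=0$, that the transcript is not good.

For $g=\mathrm{id}$, no single orbit reveals coefficients of two boxes, by Proposition \ref{prop:realize}(e). This persists for $g$ near the identity, since $\X$ and the boxes are compact and there are finitely many secrets. Given $\xi$, points on different orbits are independent and have law $\mu$. Two such points reveal a common $j$ with probability $O(1/N)$. Lastly, some $a_j$ or $a_j'$ falls outside $(3N,N^3-3N]$ with probability $O(1/N)$. The transcript thus fails to be good with probability $O(n^2\ell^2/N)=o(1)$.
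\end{proof}

\section{Data-Driven Computation of KKL Observers}\label{sec:learning}
We first give the two positive results, which use the same decoder. For a random pair $(\tilde x,\tilde z)\in\X\times\R^m$, put
\begin{equation}\label{eq:plugin}
\tilde\rho_0(z)=\Ex\,\mathsf n_\tau(z-\tilde z),\qquad\tilde\rho_1(z)=\Ex\,[\tilde x\,\mathsf n_\tau(z-\tilde z)],\qquad\tilde\psi=\tilde\rho_1/\tilde\rho_0 .
\end{equation}
The true pair $(x,\zeta_f(x))$ gives functions $\rho_0,\rho_1$ with $\psi^*=\rho_1/\rho_0$. Both decoders are bounded, and $\rho_0(\tilde\psi-\psi^*)=(\tilde\rho_1-\rho_1)+\tilde\psi(\rho_0-\tilde\rho_0)$. By Lemma \ref{lem:filter}, for any coupling of the two pairs,
\begin{equation}\label{eq:pluginbound}
\mc E_\tau(\tilde\psi;f)\le C\sum_{i=0,1}\|\tilde\rho_i-\rho_i\|_1\le C\,\Ex\min\big\{1,\ |\tilde x-x|+\sqrt\tau\,|\tilde z-\zeta_f(x)|\big\}.
\end{equation}
To a path $(x_0,\dots,x_\ell)$ we associate the pair
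\begin{equation}\label{eq:pair}
\tilde x=x_\ell,\qquad\tilde z=\sum_{k<\ell}w_kh(x_{\ell-1-k}).
\end{equation}
If the path is an orbit of $f$, then $|\tilde z-\zeta_f(\tilde x)|\le Ce^{-\ell/(2\tau)}$.

\subsection{Estimation using many orbits}
\begin{theorem}\label{thm:orbits}
Let $\hat\psi$ be the decoder \eqref{eq:plugin} for the empirical law of the $n$ pairs \eqref{eq:pair} of an $(n,\ell)$-dataset. For every $f\in\mc D^1$, with $C$ independent of $f,\tau,n,\ell$,
\[
\Ex\,\mc E_\tau(\hat\psi;f)\le C\big(\tau^{m/4}n^{-1/2}+\tau^{1/2}e^{-\ell/(2\tau)}\big).
\]
\end{theorem}
\begin{proof}
Let $\hat\rho_0,\hat\rho_1$ be the empirical functions. By the second inequality in \eqref{eq:pluginbound}, their means are within $C\sqrt\tau e^{-\ell/(2\tau)}$ of $\rho_0,\rho_1$ in $L^1$. By independence and the Cauchy--Schwarz inequality,
\[
\Ex\|\hat\rho_i-\Ex\hat\rho_i\|_1\le\frac C{\sqrt n}\int\big(\Ex\,\mathsf n_\tau(z-\tilde z)^2\big)^{1/2}\dd z\le\frac C{\sqrt n}\Big(\Ex\int(1+|z|)^{m+1}\mathsf n_\tau(z-\tilde z)^2\dd z\Big)^{1/2}.
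\]
Since $\tilde z$ is uniformly bounded, the last integral is $O(\tau^{m/2})$ by Lemma \ref{lem:filter}.
\end{proof}

\subsection{Estimation using snapshots: Anosov systems}
Among closed surfaces, only the torus carries Anosov maps. In this subsection, $(\X,\mu)$ is identified with $\mathbb T^2=\R^2/\Z^2$ and its Lebesgue measure, and $f\in\mc D^2$ is Anosov. The next lemma is a finite-time form of stochastic stability \cite{Kifer}. Its proof uses the pseudo-inverse familiar from least squares shadowing \cite{WHB}.

\begin{lemma}\label{lem:shadow}
There is a constant $C_f$ with the following property. For any $\ell\ge1$ and $e=(e_0,\dots,e_{\ell-1})\in\R^{2\ell}$, consider the forced orbit $x'_{k+1}=f(x_k')+e_k$ and a true orbit, each with initial law $\mu$. They can be coupled so that they stay within $C_f|e|$ of each other up to time $\ell$, except with probability $C_f\ell|e|$.
\end{lemma}
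\begin{proof}
We may assume that $\ell|e|$ is small. On $(\mathbb T^2)^{\ell+1}$, define $\Xi(x_0,\dots,x_\ell)=(x_{k+1}-f(x_k))_{k<\ell}$. Then $(x_0,\Xi)$ are volume-preserving coordinates, and the true orbits form $\{\Xi=0\}$.

At a true orbit, $\mathrm D\Xi$ has a right inverse whose norm is bounded independently of $\ell$. Indeed, one solves $\delta_{k+1}-\mathrm Df(x_k)\delta_k=e_k$ by propagating stable components forward and unstable components backward, and sums two geometric series. The bound persists, up to a factor $2$, for paths within a fixed small distance of a true orbit.

On these paths, consider the $C^1$ vector field $\mathrm D\Xi^\top(\mathrm D\Xi\,\mathrm D\Xi^\top)^{-1}e$. The derivative of $\mathrm D\Xi$ along a unit vector has operator norm $O(\|f\|_{C^2})$. Hence the field and its derivative have norm $O(|e|)$, and its divergence is $O(\ell|e|)$. Its time-one map is defined near $\{\Xi=0\}$, moves paths by $O(|e|)$, and adds $e$ to $\Xi$.

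In the coordinates $(x_0,\Xi)$, this map is triangular. It therefore sends the true orbit of $x_0$ to the forced orbit of a point $R(x_0)$, where $R$ is injective and $\det\mathrm DR=\exp(O(\ell|e|))$. So $R$ is a diffeomorphism of $\mathbb T^2$, and the image of $\mu$ under $R$ is within $O(\ell|e|)$ of $\mu$ in total variation.
\end{proof}

\begin{theorem}\label{thm:anosov}
There is a decoder $\hat\psi$, computed from $n\ge2$ snapshots, such that for every Anosov $f\in\mc D^2$,
\[
\Ex\,\mc E_\tau(\hat\psi;f)\le C_f\,\tau^2n^{-1/5}.
\]
\end{theorem}
\begin{proof}
Let $\hat f(x)$ be the recorded successor of the sample point nearest to $x$. The expected fill distance of $n$ uniform points is $O(\sqrt{\log n/n})$, so the same bound holds for $\Ex\sup|\hat f-f|$.

Put $\ell=\lceil\tau\log(\tau n)\rceil$ and $\delta=n^{-1/4}$. Consider the chain $x_0\sim\mu$, $x_{k+1}=\hat f(x_k)+e_k$, where the $e_k$ are independent and uniform on the centered square of side $\delta$. Let $\hat\psi$ be the decoder \eqref{eq:plugin} for the law of its pair \eqref{eq:pair}.

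Replacing $\hat f$ by $f$ changes the law of the chain by at most $C\ell\sup|\hat f-f|/\delta$ in total variation. We then apply Lemma \ref{lem:shadow} conditionally on $e$, which satisfies $|e|\le\sqrt\ell\,\delta$. By \eqref{eq:pluginbound}, the expected excess error is at most
\[
C_f\Big(\ell\delta^{-1}\sqrt{\log n/n}+\ell^{3/2}\delta+\sqrt{\tau\ell}\,\delta+\sqrt\tau\,e^{-\ell/(2\tau)}\Big)=O(\tau^2n^{-1/5}).\qedhere
\]
\end{proof}

\subsection{Estimation using snapshots: systems with an elliptic point}
Two more lemmas are needed. The first adapts a periodic spot to the sensor. On a spot of period $q$, a slow filter responds to averages over the period. For a function $g$ on $\X$, we therefore write $\bar g=\frac1q\sum_{j<q}g\circ f_*^j$ on the spot.

\begin{lemma}\label{lem:adapt}
Every nonempty open subset of $\Dell$ contains a map $f_*\in\mc D^\infty$ with a periodic spot on which $\mathrm d\bar h\wedge\mathrm d\bar X\ne0$, for one of the coordinate functions $X$ of $\R^d$.
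\end{lemma}
\begin{proof}
Take a smooth map $f$ in the open set with a periodic spot, and a point $o$ of the spot with $\mathrm dh(o)\neq0$. Choose $X$ so that $J=\mathrm D(h,X)(o)$ is invertible. Every $\Lambda\in\mathrm{SL}_2(\R)$ near the identity is the derivative at $o$ of a map $\phi\in\mc D^\infty$ that is near the identity, fixes $o$, and is supported in the spot. Put $f_*=\phi\circ f\circ\phi^{-1}$. It has the same spot, and the derivative of $q(\bar h,\bar X)\circ\phi$ at $o$ is $J(\Lambda+J')$, with $J'$ independent of $\Lambda$. Now
\[
\det(\Lambda+J')=1+\det J'+\operatorname{tr}(\operatorname{adj}(\Lambda)J').
\]
Suppose that this vanishes for all $\Lambda$ near the identity. By analyticity, it vanishes on $\mathrm{SL}_2(\R)$. Comparing $\Lambda$ with $-\Lambda$ shows that $\det J'=-1$ and that the trace term vanishes identically. The latter forces $J'=0$, a contradiction. We can thus choose $\Lambda$ with $\det(\Lambda+J')\ne0$, and shrink the spot around $o$.
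\end{proof}

The second lemma turns local lower bounds into generic ones. It requires no continuity of the learner, and it is the reason for using finitely many secrets.

\begin{lemma}\label{lem:baire}
Let $\mc B\subset\mc D^r$ be Borel. Suppose that every nonempty open set $\mc U\subset\Dell$ contains a finite family $\{f_\xi\}$ such that, for each $g$ near the identity, some $g\circ f_\xi$ belongs to $\mc B$. Then $\mc B\cap\Dell$ is residual in $\Dell$.
\end{lemma}
\begin{proof}
Finitely many right translates of $\mc B\cap\mc U$ cover a neighborhood of the identity. By Baire's theorem, $\mc B\cap\mc U$ is not meager. If the Borel set $\Dell\setminus\mc B$ were not meager, it would be residual in some nonempty open $\mc U$, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le r<\infty$ and $\gamma=1/(2(r+3)^2)$. Consider any learner with $\ell_\tau=O(\tau)$ and with $n_\tau\le\exp(\tau^\gamma)$ for large $\tau$.
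\begin{enumerate}[label=(\roman*)]
\item For every nonempty open set $\mc U\subset\Dell$,
\[
\liminf_{\tau\to\infty}\ \sup_{f\in\mc U}\ \mathsf{err}_\tau(f)>0 .
\]
\item For every positive sequence $\epsilon_\tau\to0$, a generic $f\in\Dell$ satisfies
\[
\limsup_{\tau\to\infty}\ \mathsf{err}_\tau(f)/\epsilon_\tau=\infty .
\]
\end{enumerate}
Both statements hold for $r=\infty$ if $\ell_\tau=O(\tau)$ and $n_\tau\le\exp(\tau^{o(1)})$.
\end{theorem}

\begin{proof}
Let $r<\infty$, and take $f_*\in\mc U$ and $X$ from Lemma \ref{lem:adapt}. We place the annulus so that the sensor sees the radial position before the arc $\Theta$, but not on it. The bit $\alpha$ then changes the best decoder while leaving the law of the filter state almost unchanged.

\emph{Step 1: placing the annulus.} In the spot, choose a small area-preserving chart whose first coordinate is $\bar h$. The derivative of $\bar X$ in the second coordinate is nonzero. Take a smooth simple closed curve in the chart that contains a segment parallel to the first axis. Parametrize it at constant speed by $\theta\in\R/\Z$, and choose $\theta_0$ so that $\Theta=[0,\theta_0]$ lies in this segment. Let $\mathsf d$ be the signed distance to the curve and $\mathsf k(\theta)$ its curvature. The area element is proportional to $(1-\mathsf k\mathsf d)\dd\theta\dd\mathsf d$, so the coordinates $(\theta,p)$ with $p=\mathsf d-\mathsf k\mathsf d^2/2$ have constant Jacobian. Moreover,
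\begin{equation}\label{eq:dark}
\partial_p\bar h=0\quad\text{and}\quad\partial_p\bar X\ne0\qquad\text{for }\theta\in\Theta .
\end{equation}

For $\lambda>0$, define
\[
Z(\theta,p)=\int_0^\infty\lambda e^{-\lambda t}\,\bar h(\theta-t,p)\dd t .
\]
At a maximum of $\bar h$ along the curve, the tangential derivative vanishes, and so $\partial_p\bar h\ne0$. Thus $\lambda^{-1}\partial_pZ(0,0)$ is the Laplace transform of a nonzero bounded continuous function, and its zeros in $\lambda>0$ are isolated. Fix $\lambda>2c_0^{-1}\limsup(\ell_\tau/\tau)$ with $\partial_pZ(0,0)\ne0$.

By \eqref{eq:dark}, $\partial_pZ(\theta,p)=e^{-\lambda\theta}\partial_pZ(0,p)$ for $\theta\in\Theta$. Rescale $p$ so that $\A$ is a thin neighborhood of the curve; this does not affect $c_0$. Then both $\partial_pZ$ and $\partial_p\bar X$ have a constant nonzero sign on $\Theta\times[-10,10]$. As $\hat I\ne I$ on a set of positive area,
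\[
\Delta_*:=q\,c_\A\,\Delta(\bar X,Z)\neq0 .
\]
Put $P=\lfloor\lambda\tau/q\rfloor$, and form the maps $f_\xi$ of \eqref{eq:family}. For large $\tau$, they lie in $\mc U$ and $\ell_\tau\le c_0qP/2$. Also $\log n_\tau=o(L)$, since $(r+3)^2>(r+1)(r+4)$. So Lemma \ref{lem:hide} applies.

\emph{Step 2: the law of the filter state.} Let $x=f_*^j(\Phi_\xi(u,I))$ with $0\le j<q$. We group the past of $x$ into blocks of $q$ steps. Lemma \ref{lem:filter} gives
\[
\zeta_{f_\xi}(x)=\sum_{k\ge1}q\,w_{qk}\,\bar h(\Phi_\xi(u-k,I))+O(1/\tau).
\]
By Proposition \ref{prop:realize}(c) and \eqref{eq:dark}, there is an integer $D=O(L^3)$ such that
\[
\big|\bar h(\Phi_\xi(u-k,I))-\bar h(\theta(u-k),I)\big|\le C\big[\theta(u-k+D)-\theta(u-k-D)\big].
\]
The bracket sums to $2D$ over any $P$ consecutive values of $k$. The weights are $O(1/\tau)$, and their bound decays geometrically from one such range to the next. Hence
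\begin{equation}\label{eq:zeta}
\zeta_{f_\xi}(x)=\sum_{k\ge1}q\,w_{qk}\,\bar h(\theta(u-k),I)+O(L^3/\tau),
\end{equation}
and the sum does not depend on $\xi$.

Couple $f_\xi$ and $f_0$ by using the same $(j,u,I)$ on $\bigcup_jf_*^j(\mathbb K)$ and the same point elsewhere. By Lemma \ref{lem:filter} and \eqref{eq:scales}, the densities of $z$ under $f_\xi$ and $f_0$ differ in $L^1$ by $O(L^3/\sqrt\tau)=o(1)$.

\emph{Step 3: a correlation that detects the bit.} Let $\Gamma(f)=\Ex_f[X(x)z^0]$. The first component of the sum in \eqref{eq:zeta} is a Riemann sum, and equals $Z(u/P,I)+o(1)$ uniformly. We sum over $j$ and apply Proposition \ref{prop:realize}(b,d) with $g_1=\bar X$ and $g_2=Z$. This gives
\begin{equation}\label{eq:gamma}
\Gamma(f_\xi)=\Gamma(f_0)-\alpha\Delta_*+o(1).
\end{equation}
For fixed $\tau$, the function $\zeta_f$ depends continuously on $f$ in the uniform norm. Therefore \eqref{eq:gamma} and the conclusion of Step 2 remain true for $f=g\circ f_\xi$, provided that $g$ lies in a small enough neighborhood of the identity, depending on $\tau$.

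\emph{Step 4: a good decoder reveals the bit.} For a decoder $\psi$, put $\hat\Gamma(\psi)=\Ex_{f_0}[X(\psi(z))z^0]$. This quantity does not involve $\xi$. Let $f=g\circ f_\xi$ be as above. Since $X$ is linear, $\Gamma(f)=\Ex_f[X(\psi^*(z))z^0]$. The second moment of $z^0$ is uniformly bounded, so the Cauchy--Schwarz inequality gives
\[
\big|\Ex_f[X(\psi(z))z^0]-\Gamma(f)\big|\le C\,\mc E_\tau(\psi;f)^{1/2}.
\]
By the same inequality and Step 2, replacing $\Ex_f$ by $\Ex_{f_0}$ on the left costs $o(1)$, uniformly in $\psi$. Thus, for large $\tau$,
\[
\big|\hat\Gamma(\psi)-\Gamma(f_0)+\alpha\Delta_*\big|\le C\,\mc E_\tau(\psi;f)^{1/2}+|\Delta_*|/4 .
\]
Guess the value of $\alpha$ that minimizes the left side for $\psi=\hat\psi$. A wrong guess implies $\mc E_\tau(\hat\psi;f)\ge\Delta_*^2/(16C^2)$. By Lemma \ref{lem:hide}, for each large $\tau$ and all $g$ close enough to the identity,
\begin{equation}\label{eq:local}
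\max_\xi\ \mathsf{err}_\tau(g\circ f_\xi)\ge\Delta_*^2/(64C^2).
\end{equation}
The right side is independent of $\tau$, which proves (i).

\emph{Step 5: genericity.} For an integer $k\ge2$, let $\mc B_k$ be the Borel set of maps $f$ such that $\mathsf{err}_\tau(f)>k\epsilon_\tau$ for some $\tau\ge k$. Given $\mc U$, choose $\tau\ge k$ so large that \eqref{eq:local} holds and its right side exceeds $k\epsilon_\tau$. Lemma \ref{lem:baire} then shows that $\mc B_k\cap\Dell$ is residual in $\Dell$. Intersecting over $k$ proves (ii).

For $r=\infty$, the set $\mc U$ contains all smooth maps in some $C^{r'}$-neighborhood of $f_*$, with $r'$ finite. The same proof applies with the construction for $r'$.
\end{proof}

\begin{remark}
The residual set in (ii) depends on the learner and on $(\epsilon_\tau)$, as it must: a learner may ignore the data and return the best decoder of one particular system. The constant in (i) depends on the periodic spot and on the bound for $\ell_\tau/\tau$, and it may be small. The theorem concerns the growth of the sample size with $\tau$, and makes no claim about the limit $n\to\infty$ at a fixed pole.
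\end{remark}

\subsection{Estimation of the Koopman spectral measure}
The snapshot algorithm of \cite{Tang} passes through the spectral resolution of the Koopman operator. This intermediate step is itself generically hard. The spectral measure of $h$ is the positive measure $\nu_f$ on the unit circle whose $k$-th moment is $\int h\cdot(h\circ f^k)\dd\mu$. Its mass $\int h^2\dd\mu$ is known. Let $\mathsf W_1$ be the Wasserstein distance between measures of this mass.

\begin{theorem}\label{thm:spectral}
Let $1\le r<\infty$ and $\gamma=1/(2(r+3)^2)$. For any sequence of Borel, possibly randomized, estimators $\hat\nu_n$ based on $n$ snapshots, a generic $f\in\Dell$ satisfies
\[
\limsup_{n\to\infty}\ (\log n)^{1/\gamma}\ \Ex\,\mathsf W_1(\hat\nu_n,\nu_f)=\infty .
\]
\end{theorem}
\begin{proof}
In a given nonempty open set $\mc U\subset\Dell$, take a smooth $f_*$ with a spot of period $q$, and put $\mathbf h=(h\circ f_*^j)_{j<q}$. Choose a small circle in the spot on which $\mathrm dh\ne0$. Use coordinates $(\theta,p)$ of constant Jacobian around it, as above, with $\theta=0$ at a maximum of $h$ on the circle. Then $\partial_p\mathbf h(0,0)\ne0$. Take $\theta_0$ small and the annulus thin, so that any two values of $\partial_p\mathbf h$ on $[-2\theta_0,3\theta_0]\times[-10,10]$ have a positive inner product. With
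\[
\mathbf Z(\theta,p)=\mathbf h(\theta+2\theta_0,p)+\mathbf h(\theta-2\theta_0,p),
\]
this gives $\Delta(\mathbf h,\mathbf Z)>0$.

Let $P=\lceil(\log n)^{1/\gamma-1}\rceil$. Then $\log n=o(L)$, since $1/\gamma-1>2(r+1)(r+4)$. Put $k=\lfloor2\theta_0P\rfloor$. Up to a term independent of $\xi$, the moment of $\nu_{f_\xi}$ of order $qk$ is
\[
c_\A\,\omega\int_0^P\int_{-5}^5\mathbf h(\Phi_\xi(u+k,I))\cdot\mathbf h(\Phi_\xi(u,I))\dd I\dd u .
\]
At most one of $\theta(u)$ and $\theta(u+k)$ lies in $\Theta$, and the factors outside $\Theta$ are given by Proposition \ref{prop:realize}(c). We split the integral accordingly and apply part (d). The moment then differs from that of $\nu_{f_0}$ by $-\alpha c_\A\Delta(\mathbf h,\mathbf Z)+o(1)$. By continuity, the same holds for $g\circ f_\xi$ with $g$ close enough to the identity.

The moments of order $qk$ of two measures differ by at most $qk=O(P)$ times their $\mathsf W_1$ distance. Guessing $\alpha$ from this moment of $\hat\nu_n$ and applying Lemma \ref{lem:hide}, we obtain
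\[
\max_\xi\ \Ex\,\mathsf W_1(\hat\nu_n,\nu_{g\circ f_\xi})\ge c/P\ge c'(\log n)^{1-1/\gamma}
\]
for each large $n$ and all $g$ close enough to the identity. Since $c'\log n\to\infty$, the conclusion follows from Lemma \ref{lem:baire} as in Step 5 above.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For deep KKL observers of area-preserving surface maps with a noisy sensor, the value of snapshots depends on the dynamics. They can replace orbits at a polynomial cost for $C^2$ Anosov systems. Any given learner fails to do so on a generic system with an elliptic periodic point, even when it receives exact orbits whose length is a fixed multiple of the filter memory. Orbits that are longer by a logarithmic factor suffice for every system.

The exponent $\gamma$ has not been optimized. The results do not cover adaptively chosen snapshots, a single long orbit, or dissipative attractors such as that of the Lorenz system. It would be of interest to extend Lemma \ref{lem:shadow} to singular hyperbolic attractors, and to decide whether the lower bound also holds for almost every parameter in typical families of maps.

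\end{document}
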